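\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}

\title{On the Counting Detector for Correlated Gaussian Databases:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

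\begin{abstract}
We revisit Tamir's bounds on the type-I and type-II error probabilities of a detector that counts the strongly correlated pairs of rows in two Gaussian databases. The original analysis rests on an enumeration of graphs and on a correlation inequality of Janson. We replace it by an elementary proof of about one page. The type-II bound is obtained in a stronger form. The type-I bound is obtained for every moment order $k$ and all parameters, with the squared $k$-th Bell number as its constant. Some change of constant is unavoidable: we show that the original type-I bound is false as stated, because its constant grows too slowly with $k$, and that ours is optimal up to a factor exponential in $k$. Our constant is no larger than the original one for $k\le130$, and the original theorem follows verbatim in an explicit range of parameters, which includes all databases with at most $900$ rows.
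\end{abstract}

\section{Introduction}

Suppose that we observe two databases, each made of $n$ Gaussian vectors of dimension $d$, and wish to decide whether they are independent or correlated through a hidden matching of their rows. Tamir \cite{Tamir} proposed to count the pairs of rows whose normalized inner product exceeds a threshold, and to declare correlation when this count, $N$, is large. The main result of that work, \cite[Theorem 1]{Tamir}, bounds both error probabilities of this detector.

The difficulty is that the $n^{2}$ indicators in $N$ are dependent. In \cite{Tamir}, the terms of the $k$-th moment of $N$ are encoded as bipartite graphs. These are classified by their numbers of edges, vertices and components, pruned to forests, and integrated leaf by leaf, after which the number of components is optimized. We show that all these steps can be omitted. A term that involves $a$ rows of the first database and $b$ rows of the second has expectation at most $Q^{a}$, and also at most $Q^{b}$, where $Q$ is the mean of one indicator. Its expectation is thus at most $Q^{a/2}Q^{b/2}$, and the sum of these bounds is a perfect square.

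Our results are the following.
\begin{enumerate}
\item Theorem \ref{Thm_Main} bounds both error probabilities for all parameters. Its whole proof is in Appendixes A and B, and the only probabilistic inequality it assumes is Markov's. The type-II bound implies that of \cite{Tamir}. The type-I bound has the form of that of \cite{Tamir}, with a different constant.
\item Theorem \ref{Thm_Recover} deduces the type-I bound of \cite{Tamir}, with its original constant, in an explicit range. This range contains the parameters of the numerical comparison in \cite[Section 7]{Tamir}.
\item We do not prove the original type-I bound for all parameters, since it is false in that generality. Theorem \ref{Thm_False} gives counterexamples and shows that our constant has the right order of growth. The argument of \cite{Tamir} loses a factorial. The statement obtained by restoring it follows from Theorem \ref{Thm_Main} with no restriction (Remark \ref{Rem_Factorial}).
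\end{enumerate}
The results of \cite{Tamir} on alignment recovery are not considered here.

\subsection{Related Work}

The detection problem was studied by K and Nazer \cite{KN}, whose statistic is the sum of all inner products. The closest work to ours is \cite{Tamir}, from which we keep the detector, the use of high moments, and the idea of discarding indicators from a product. The exponent $\max\{a,b\}$ also appears there, at the end of the graph enumeration. Elimelech and Huleihel \cite[Section 3]{EH} analyzed a special case of the detector by a first moment under the null hypothesis, and by keeping only the matched pairs under the alternative. Our type-II proof is their reduction, followed by Chernoff's bound instead of Chebyshev's.

Under the null hypothesis, $N$ is a decoupled $U$-statistic. Gin\'e, Lata{\l}a and Zinn \cite[Proposition 2.1]{GLZ} bounded the moments of such statistics by iterating a sharp form of Rosenthal's inequality. Their result gives a type-I bound with the constant $(Kk/\log k)^{2k}$, for an unspecified universal $K$, and they note that this order is optimal for general kernels. The order of our constant is therefore not new; what we add is a direct proof with an explicit value, small enough to recover the numerical bounds of \cite{Tamir}. Bonnet and Gusakova \cite{BG} used partitions, spanning trees and Poisson moments for $U$-statistics of Poisson processes. Our counterexamples use the known fact that a geometric graph can gain many edges from one small cluster of points; see Chatterjee and Harel \cite{CH}. Our proofs do not rely on any of these results.

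\subsection{Outline}

Section \ref{Sec_Notation} fixes the notation, and Section \ref{Sec_Setting} describes the model and quotes the original statement. The new bounds appear in Section \ref{Sec_Main} and are compared with the original ones in Section \ref{Sec_Compare}. Proofs are deferred to the Appendixes.

\section{Notation Conventions}\label{Sec_Notation}

Vectors are set in bold face, with capital letters for random ones. For a nonzero vector $\bx$, we write $\tilde{\bx}=\bx/\|\bx\|$, where $\|\cdot\|$ is the Euclidean norm. We use $[n]$ for $\{1,\ldots,n\}$, $\IND\{\cdot\}$ for an indicator, and $\log$ for the natural logarithm.

The Stirling number $\sS(k,a)$ counts the partitions of $[k]$ into $a$ nonempty blocks. The Touchard polynomials and the Bell numbers are
\begin{align}
T_{k}(x)=\sum_{a=1}^{k}\sS(k,a)x^{a},\qquad b_{k}=T_{k}(1).
\end{align}

\section{Settings, Problem Formulation, and Prior Work}\label{Sec_Setting}

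\subsection{Settings and Problem Formulation}

The databases consist of standard Gaussian vectors $\bX_{1},\ldots,\bX_{n}$ and $\bY_{1},\ldots,\bY_{n}$ in $\mathbb{R}^{d}$. Under the null distribution $\pr_{0}$, all $2n$ vectors are independent. Under the alternative $\pr_{1|\sigma}$, indexed by a permutation $\sigma$ of $[n]$, the pairs $(\bX_{i},\bY_{\sigma_{i}})$ are IID, and each of them consists of $d$ independent bivariate Gaussian pairs of coordinates with correlation $\rho\in(0,1]$.

For $\theta\in(0,1]$, let
\begin{align}
N=\sum_{i=1}^{n}\sum_{j=1}^{n}\IND\left\{\tilde{\bX}_{i}^{\tr}\tilde{\bY}_{j}\ge\theta\right\}.
\end{align}
The probability of the event $\tilde{\bX}^{\tr}\tilde{\bY}\ge\theta$ is denoted by $P=P(d,\rho,\theta)$ for a matched pair and by $Q=Q(d,\theta)$ for an independent pair. Given $\beta\in(0,1)$, we abbreviate
\begin{align}
t=\beta nP,\qquad \lambda=n^{2}Q,\qquad \Lambda=\max\{1,\lambda\}.
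\end{align}
The detector declares correlation if $N\ge t$, so its type-I and type-II error probabilities are
\begin{align}
\PFA=\pr_{0}\{N\ge t\},\qquad \PMD=\max_{\sigma}\pr_{1|\sigma}\{N<t\}.
\end{align}
We assume $P>0$. Otherwise $t=0$, the type-I bounds below are undefined, and $\PMD=0$.

\subsection{Prior Work}

Put
\begin{align}
\sB(k)=\sum_{a=1}^{k}\sS(k,a)\frac{k^{2a}}{a!},\qquad C_{k}=k(k+1)\sB(k),
\end{align}
and note that $\lambda\Lambda^{k-1}$ equals $(n^{2}Q)^{k}$ if $n^{2}Q\ge1$, and $n^{2}Q$ otherwise. In this notation, \cite[Theorem 1]{Tamir} asserts that for all parameters,
\begin{align}
\PFA&\le\inf_{k\in\naturals}\frac{C_{k}\,\lambda\Lambda^{k-1}}{t^{k}},\label{Old_FA}\\
\PMD&\le\exp\left\{-\min\left((1-\beta)^{2}\frac{nP}{16nQ+2},\,(1-\beta)\frac{n}{12}\right)\right\}.\label{Old_MD}
\end{align}

\section{Theoretical Guarantees}\label{Sec_Main}

Our main result is proved in Appendix A.

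\begin{theorem}[Bounds on the two error probabilities]\label{Thm_Main}
For all $n,d\in\naturals$, $\rho,\theta\in(0,1]$ and $\beta\in(0,1)$,
\begin{align}\label{New_FA}
\PFA\le\inf_{k\in\naturals}\frac{T_{k}(\sqrt{\lambda})^{2}}{t^{k}}\le\inf_{k\in\naturals}\frac{b_{k}^{2}\,\lambda\Lambda^{k-1}}{t^{k}},
\end{align}
and
\begin{align}\label{New_MD}
\PMD\le\exp\left\{-(1-\beta)^{2}\frac{nP}{2}\right\}.
\end{align}
\end{theorem}

\subsection*{Discussion}

Since $16nQ+2\ge2$, the bound \eqref{New_MD} always implies \eqref{Old_MD}. It does not involve $Q$, because unmatched pairs can only increase $N$. Discarding these pairs also avoids a difficulty in \cite[Appendix A]{Tamir}, where indicators in different rows and columns are treated as independent under the alternative. They need not be: if $\sigma$ is the identity and $\rho=1$, then the indicators of $(i,j)$ and $(j,i)$ coincide.

The two regimes $n^{2}Q<1$ and $n^{2}Q\ge1$, which were identified in \cite{Tamir}, come from a single polynomial in \eqref{New_FA}. They correspond to the lowest and the highest power in $T_{k}$. For small $k$, the new constants are much smaller than the original ones: for $k=1,2,3$ we have $b_{k}^{2}=1,4,25$, whereas $C_{k}=2,72,3024$.

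\section{Comparison with a Previous Work}\label{Sec_Compare}

It remains to relate \eqref{New_FA} to \eqref{Old_FA}. The positive direction is only a comparison of constants, carried out in Appendix C.

\begin{theorem}[Recovery of the original bound]\label{Thm_Recover}\leavevmode
\begin{enumerate}
\item For all parameters and every integer $1\le k\le130\Lambda$,
\begin{align}
\PFA\le\frac{T_{k}(\sqrt{\lambda})^{2}}{t^{k}}\le\frac{C_{k}\,\lambda\Lambda^{k-1}}{t^{k}}.
\end{align}
\item If $\sqrt{t}\le30\Lambda$, and in particular if $n\le900$, then \eqref{Old_FA} holds with the infimum over all $k\in\naturals$.
\end{enumerate}
\end{theorem}

The curves in \cite[Section 7]{Tamir} were computed with $n=200$ and $k\le40$, so the bounds on which they rest are valid. Some restriction is nevertheless necessary, as we show in Appendix D.

\begin{theorem}[Necessity of the correction]\label{Thm_False}\leavevmode
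\begin{enumerate}
\item If $d\ge2$, $\lambda\ge1$ and
\begin{align}\label{Cond_False}
\sqrt{t}\ge500\,\Lambda\,(d+\log n),
\end{align}
then \eqref{Old_FA} is false.
\item Suppose that numbers $c_{k}$, depending only on $k$, satisfy $\PFA\le c_{k}\lambda\Lambda^{k-1}/t^{k}$ for all parameters. Then $c_{k}\ge b_{k}^{2}\,e^{-(8+o(1))k}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

For $\lambda\ge1$, the two theorems locate the value of $\sqrt{t}$ at which \eqref{Old_FA} breaks down, up to a factor of order $d+\log n$. We do not decide \eqref{Old_FA} for the remaining parameters, where Theorem \ref{Thm_Main} and the first part of Theorem \ref{Thm_Recover} still apply.

\begin{remark}
For a concrete counterexample, take $d=2$, $n=10^{9}$, $\theta=\cos(\pi/n^{2})$, $\beta=1/2$ and $\rho=1$. Then $P=1$ and $Q=\arccos(\theta)/\pi=n^{-2}$, so $\lambda=1$. The left-hand side of \eqref{Cond_False} exceeds $22000$, while its right-hand side is below $11400$. Since $P\to1$ as $\rho\to1$, every $\rho<1$ close enough to $1$ gives a counterexample as well.
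\end{remark}

\begin{remark}\label{Rem_Factorial}
The error can be traced to one count in \cite[Appendix B]{Tamir}. The sum there runs over \emph{ordered} lists of $\ell$ distinct index pairs, and the number of lists with $v_{x}$ distinct first indices and $v_{y}$ distinct second indices is bounded by $\binom{v_{x}v_{y}}{\ell}n^{v_{x}+v_{y}}$. This omits the $\ell!$ orderings of the pairs. For example, if $v_{x}=v_{y}=2$ and $\ell=4$, then there are $24\binom{n}{2}^{2}$ lists, which is more than $n^{4}$ for $n\ge2$. Inserting the factor $\ell!$ replaces $\sB(k)$ by
\begin{align}
\sum_{\ell=1}^{k}\sS(k,\ell)k^{2\ell}\ge k^{2k}\ge b_{k}^{2},
\end{align}
where $b_{k}\le k^{k}$ because every partition of $[k]$ is induced by a map from $[k]$ to itself. Thus Theorem \ref{Thm_Main} implies the repaired statement for all $k$ and all parameters.
\end{remark}

\section*{Appendix A - Proof of Theorem \ref{Thm_Main}}
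\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Analysis of the Type-I Error}

The next lemma, whose proof is Appendix B, takes the place of \cite[Lemma 2]{Tamir}.

\begin{lemma}\label{Lem_Moment}
Let $\bX_{1},\ldots,\bX_{n},\bY_{1},\ldots,\bY_{n}$ be independent, and let $J$ be a measurable $\{0,1\}$-valued function such that $\E[J(\bX_{i},\by)]\le Q$ and $\E[J(\bx,\bY_{j})]\le Q$ for all $i,j,\bx,\by$. Then, for every $k\in\naturals$,
\begin{align}
\E\left[\left(\sum_{i=1}^{n}\sum_{j=1}^{n}J(\bX_{i},\bY_{j})\right)^{k}\right]\le T_{k}\big(n\sqrt{Q}\big)^{2}.
\end{align}
\end{lemma}

Under $\pr_{0}$, the normalized vectors are independent and uniform on the unit sphere. By rotation invariance, the function $J(\bx,\by)=\IND\{\tilde{\bx}^{\tr}\tilde{\by}\ge\theta\}$ of two nonzero vectors satisfies both hypotheses of the lemma with equality. Markov's inequality then gives
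\begin{align}
\PFA\le\frac{\E_{0}[N^{k}]}{t^{k}}\le\frac{T_{k}(\sqrt{\lambda})^{2}}{t^{k}}.
\end{align}
Since $\lambda^{a}\le\lambda\Lambda^{k-1}$ for $1\le a\le k$, we also have $T_{k}(\sqrt{\lambda})^{2}\le b_{k}^{2}\lambda\Lambda^{k-1}$. This proves \eqref{New_FA}.

\subsection*{Analysis of the Type-II Error}

Under $\pr_{1|\sigma}$, the contribution $M$ of the $n$ matched pairs to $N$ is binomial with parameters $n$ and $P$, and $M\le N$. For $s>0$, Markov's inequality applied to $e^{-sM}$ yields
\begin{align}
\pr_{1|\sigma}\{N<t\}
&\le e^{s\beta nP}\left(1-P+Pe^{-s}\right)^{n}\\
&\le\exp\left\{nP\left(s\beta+e^{-s}-1\right)\right\}\label{Step_Chernoff1}\\
&\le\exp\left\{nP\left(s^{2}/2-s(1-\beta)\right)\right\},\label{Step_Chernoff2}
\end{align}
where \eqref{Step_Chernoff1} uses $1+x\le e^{x}$ and \eqref{Step_Chernoff2} uses $e^{-s}\le1-s+s^{2}/2$. The choice $s=1-\beta$ proves \eqref{New_MD}. \qed

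\section*{Appendix B - Proof of Lemma \ref{Lem_Moment}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

The $k$-th moment is the sum, over all $\bi,\bj\in[n]^{k}$, of
\begin{align}
p(\bi,\bj)=\E\left[\prod_{r=1}^{k}J(\bX_{i_{r}},\bY_{j_{r}})\right].
\end{align}
Let $v(\bi)$ be the number of distinct entries of $\bi$. Keep one factor of the product for each distinct entry of $\bi$, and bound the other factors by $1$. Given $\bY_{1},\ldots,\bY_{n}$, the factors that we kept depend on different vectors $\bX_{i}$, so they are conditionally independent, each with conditional mean at most $Q$. Hence $p(\bi,\bj)\le Q^{v(\bi)}$. Exchanging the roles of the two databases gives $p(\bi,\bj)\le Q^{v(\bj)}$. Taking the geometric mean of these two bounds, we obtain
\begin{align}
\sum_{\bi,\bj\in[n]^{k}}p(\bi,\bj)
\le\left(\sum_{\bi\in[n]^{k}}Q^{v(\bi)/2}\right)^{2}
\le\left(\sum_{a=1}^{k}\sS(k,a)\,n^{a}Q^{a/2}\right)^{2}
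=T_{k}\big(n\sqrt{Q}\big)^{2}.
\end{align}
The second inequality holds because a sequence with $a$ distinct entries is determined by a partition of its $k$ positions into $a$ blocks and a value in $[n]$ for each block. \qed

\section*{Appendix C - Proof of Theorem \ref{Thm_Recover}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

We start with two estimates. Keeping only the last term of $\sB(k)$ and using $k!\le k^{k+1}e^{1-k}$, we get
\begin{align}\label{C_Lower}
C_{k}\ge k(k+1)\frac{k^{2k}}{k!}\ge\frac{k+1}{e}(ek)^{k}\ge(ek)^{k},\qquad k\ge2.
\end{align}
Next, recall that $T_{k}(\mu)=\E[Z^{k}]$ for a Poisson variable $Z$ with mean $\mu$. As in \cite{Ahle}, we bound this moment by the moment generating function. For $z>0$ we have $Z^{k}\le(k/(ez))^{k}e^{zZ}$, and therefore
\begin{align}\label{T_Upper}
T_{k}(\mu)\le\left(\frac{k}{ez}\right)^{k}\exp\{\mu(e^{z}-1)\}.
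\end{align}

\subsection*{Moments of Order at Most $130\Lambda$}

The case $k=1$ is immediate, since $T_{1}(\sqrt{\lambda})^{2}=\lambda$ and $C_{1}=2$. For $2\le k\le130\Lambda$, it suffices by \eqref{C_Lower} to prove that
\begin{align}\label{Goal}
T_{k}(\sqrt{\lambda})^{2}\le(ek)^{k}\lambda\Lambda^{k-1}.
\end{align}
Let $x=\min\{k,130\}$ and $L=k/x$, so that $2\le x\le130$ and $1\le L\le\Lambda$. For $1\le a\le k$, we have $\lambda^{a}\le\lambda\Lambda^{k-1}\Lambda^{a-k}\le\lambda\Lambda^{k-1}L^{a-k}$. Taking square roots and summing with the weights $\sS(k,a)$ gives
\begin{align}
T_{k}(\sqrt{\lambda})^{2}
&\le\lambda\Lambda^{k-1}L^{-k}\,T_{k}(\sqrt{L})^{2}\\
&\le\lambda\Lambda^{k-1}L^{-k}\left(\frac{k}{ez}\right)^{2k}\exp\{2L(e^{z}-1)\}\label{Step_L}\\
&=\lambda\Lambda^{k-1}(ek)^{k}\exp\{L\,h_{z}(x)\},
\end{align}
where \eqref{Step_L} follows from \eqref{T_Upper} and $\sqrt{L}\le L$, and where
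\begin{align}
h_{z}(x)=x\log\frac{x}{e^{3}z^{2}}+2(e^{z}-1).
\end{align}
The function $h_{z}$ is convex in $x$, and, to two decimal places,
\begin{align}
h_{1}(2)=-1.18,\quad h_{1}(16)=-0.20,\quad h_{3}(16)=-0.62,\quad h_{3}(130)=-4.69.
\end{align}
Thus $h_{1}<0$ on $[2,16]$ and $h_{3}<0$ on $[16,130]$. Choosing $z=1$ or $z=3$ accordingly proves \eqref{Goal}, and with it the first part.

\subsection*{The Infimum over All Orders}

Assume that $t\le900\Lambda^{2}$. Let $k_{0}=\lfloor130\Lambda\rfloor\ge129\Lambda$ and $u_{k}=(ek)^{k}\lambda\Lambda^{k-1}/t^{k}$. For $k\ge k_{0}$,
\begin{align}
u_{k+1}=\frac{ek\Lambda}{t}\left(1+\frac{1}{k}\right)^{k+1}u_{k}\ge\frac{129e^{2}\Lambda^{2}}{t}\,u_{k}\ge u_{k}.
\end{align}
Hence, for every $k>k_{0}$, the bounds \eqref{New_FA}, \eqref{Goal} and \eqref{C_Lower} give
\begin{align}
\PFA\le u_{k_{0}}\le u_{k}\le\frac{C_{k}\lambda\Lambda^{k-1}}{t^{k}}.
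\end{align}
The orders $k\le k_{0}$ are covered by the first part, so \eqref{Old_FA} holds. Finally, if $n\le900$, then $t\le n\le900\Lambda^{2}$. \qed

\section*{Appendix D - Proof of Theorem \ref{Thm_False}}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}

Both parts rest on a lower bound for $\PFA$. Let $d\ge2$ and $\varphi=\arccos\theta$. A spherical cap of angular radius $\psi$ has uniform measure $\kappa_{d}\int_{0}^{\psi}\sin^{d-2}u\,\dint u$, where $\kappa_{d}$ is a normalizing constant. This measure is $Q$ for $\psi=\varphi$; denote it by $q$ for $\psi=\varphi/2$. Since $\sin2u\le2\sin u$ on $[0,\pi/2]$,
\begin{align}
Q=2\kappa_{d}\int_{0}^{\varphi/2}\sin^{d-2}(2u)\,\dint u\le2^{d-1}q.
\end{align}
Let $m=\lceil\sqrt{t}\,\rceil\le n$. If $\tilde{\bX}_{1},\ldots,\tilde{\bX}_{m}$ and $\tilde{\bY}_{1},\ldots,\tilde{\bY}_{m}$ all fall in one fixed cap of radius $\varphi/2$, then the angle between any two of them is at most $\varphi$, so $N\ge m^{2}\ge t$. Consequently,
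\begin{align}\label{Cluster}
\PFA\ge\left(2^{1-d}Q\right)^{2m}.
\end{align}

\subsection*{Failure of the Original Bound}

Put $w=(d+\log n)\sqrt{t}$. The hypotheses give $\Lambda=\lambda$, $t>1$, $w>1$ and $t/\lambda\ge500w$. Since $Q\ge n^{-2}$, we have $2^{1-d}Q\ge e^{-2(d+\log n)}$. Together with $m\le2\sqrt{t}$, this turns \eqref{Cluster} into
\begin{align}\label{True_Lower}
\PFA\ge e^{-8w}.
\end{align}
On the other hand, $a!\,\sS(k,a)$ counts the surjections from $[k]$ onto $[a]$, so $\sS(k,a)\le k^{k}/a!$. As $k(k+1)\le e^{k}$ for all $k\in\naturals$,
\begin{align}
C_{k}\le e^{k}k^{k}\sum_{a=1}^{k}\left(\frac{k^{a}}{a!}\right)^{2}\le e^{k}k^{k}\left(\sum_{a=0}^{\infty}\frac{k^{a}}{a!}\right)^{2}=(e^{3}k)^{k}.
\end{align}
Choose $k=\lfloor t/(e^{4}\lambda)\rfloor$. Since $500/e^{4}>9$, we have $k>9w-1>8w$. The right-hand side of \eqref{Old_FA} is therefore at most
\begin{align}
\left(\frac{e^{3}k\lambda}{t}\right)^{k}\le e^{-k}<e^{-8w}.
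\end{align}
By \eqref{True_Lower}, it is strictly smaller than $\PFA$, which proves the first part.

\subsection*{Growth of the Best Constant}

For $k\ge2$, let $m=\lceil k/\log k\rceil$, and take $d=2$, $\rho=1$, $\beta=1/2$, $n=2m^{2}$ and $\theta=\cos(\pi/n^{2})$. Then $P=1$, $Q=n^{-2}$, $\lambda=1$ and $t=m^{2}$, so \eqref{Cluster} gives
\begin{align}
c_{k}\ge t^{k}\PFA\ge m^{2k}(8m^{4})^{-2m}=m^{2k}e^{-(8+o(1))k}.
\end{align}
Applying \eqref{T_Upper} with $\mu=1$ and $z=\log k$ shows that $b_{k}\le(k/\log k)^{k}\le m^{k}$, and the second part follows. \qed

\end{document}
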